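\documentclass[3p,preprint]{elsarticle}

\usepackage{amsthm,amsmath,amssymb,amsfonts}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\begin{frontmatter}

\title{Learning to Match an Imperfect Expert with a Linear Action-Value
Function: The Optimal Query Rate Is $1/\sqrt{\eps}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  A reinforcement learner that can ask an expert for actions should ask as
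  rarely as possible. Amortila, Jiang, Madeka and Foster showed that
  $O(d\ln(1/\eps))$ queries and polynomial exploration suffice to match an
  arbitrary expert to within $\eps$ when the expert's state-value function is
  linear in $d$ features. They obtained the same result for a linear
  action-value function under deterministic transitions, which left open the
  case of stochastic transitions. In this paper we determine the optimal
  dependence on $\eps$ in that case. For horizon $H$, we give an algorithm that
  uses polynomial exploration and $\Ot(d^{3/2}H^{5/2}/\sqrt{\eps})$ expert
  queries, whatever the number of actions. The expert may be suboptimal and
  need not belong to any known policy class. Conversely, every learner with
  polynomial exploration needs $\widetilde{\Omega}(d/\sqrt{\eps})$ queries,
  even with four actions and a generative model, as soon as $d$ and $H$ are at
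  least logarithmic. A logarithmic number of queries is therefore impossible,
  while the $1/\eps^2$ rate of no-regret imitation can be reduced to its fourth
  root. The algorithm combines an inflated confidence ellipsoid with
  multiplicative weights. It is not computationally efficient, and we also give
  a polynomial-time variant with rate $\eps^{-2/3}$.
\end{abstract}

\end{frontmatter}

\section{Introduction\label{sec:intro}}

Many systems that we would like to automate are already run by a human
operator. Trying out actions in such a system, or in a simulator of it, is often
much cheaper than asking the operator what to do. However, trial and error alone
can take exponentially long, even when the optimal value function is linear in
a few known features~\cite{Weisz_2021,Wang_2021,Weisz_2022}. It is therefore
natural to ask how much advice is needed to make learning tractable. Since
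operators are rarely optimal, the answer should apply to imperfect experts.

Amortila, Jiang, Madeka and Foster~\cite{Amortila_2022} formalized this
question. Their learner has a polynomial exploration budget, can undo its latest
transition, and can query the action of an arbitrary expert. It must find a
policy whose value is at least the expert's value minus $\eps$. If the expert's
state-value function is linear in $d$ features, with a parameter of norm at most
$B$, then their algorithm \textsc{Delphi} needs only $O(d\ln(B/\eps))$ queries.
\textsc{Delphi} extends to a linear \emph{action}-value function when the
transitions are deterministic. The case of stochastic transitions was left open.
The difficulty is that a single Bellman equation then averages the expert's
behavior over a whole distribution of next states, and a direct estimate of this
average costs order $\eps^{-2}$ queries.

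In this paper we show that the correct rate for this case is $\eps^{-1/2}$.
Theorem~\ref{thrm:upper} gives a learner with
$\Ot(d^{3/2}H^{5/2}/\sqrt{\eps})$ queries, where $H$ is the horizon, and
Theorem~\ref{thrm:lower} gives a lower bound of
$\widetilde{\Omega}(d/\sqrt{\eps})$. In other words, the shortfall after $q$
queries decays as $1/q^2$, up to logarithms and polynomial factors in $d$ and
$H$. The upper bound rests on the following observation. The expert's answers
are noisy only to the extent that the expert gives up value, and a learner that
observes rewards can collect some of the value that is given up.

Our algorithm builds on several known techniques. Testing Bellman equations with
resets, and turning a failed test into a linear measurement, comes from
\textsc{Delphi} and from TensorPlan~\cite{Amortila_2022,Weisz_2022}. We store
the measurements in a weighted confidence
ellipsoid~\cite{Abbasi_2011,Zhou_2021}. Applying multiplicative weights to the
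difference between the expert's decision and the learner's greedy decision comes
from online inverse optimization~\cite{Barmann_2017,Master_2018}. Weights on
reward hypotheses give fast rates for \emph{optimal} demonstrators
in~\cite{Joshi_2026,Dewasurendra_2026}, and our greedy choice of a second action
resembles the pass@$k$ rule in~\cite{Joshi_2026}. We also use second-order
weight estimates~\cite{CesaBianchi_2007}, weights that are active only on some
histories~\cite{Freund_1997}, and conservative policy
mixing~\cite{Kakade_2002}. Two ingredients are new. The first is a bonus that is
larger than optimism requires and grows with the time step. It lets us control
Bellman errors at scale $\tau$ with order $1/\tau$ queries. The second is a
family of perturbed policies whose gains cancel the variance term of the regret.
It lets us pass from scale $\tau$ to accuracy $\eps$ with order $\tau/\eps$
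queries.

Our results are also related to imitation learning without rewards. The
no-regret approach to interactive imitation goes back to~\cite{Ross_2011}.
Moulin, Neu and Viano~\cite{Moulin_2025} study offline imitation when the action
values of all policies are realizable, and Viano et al.~\cite{Viano_2026} study
interactive imitation when only those of the expert are. Under the latter
assumption a standard no-regret argument gives order $\eps^{-2}$ queries, and we
know of no better earlier rate for general experts and transitions. Faster rates
are known under other assumptions, such as a known class containing a
deterministic expert~\cite{Foster_2024} or a margin
condition~\cite{Sekhari_2023}. We make neither assumption.

Section~\ref{sec:model} describes the model. Section~\ref{sec:algos} develops
the algorithm and its guarantee, and Section~\ref{sec:lower} proves the lower
bound. Section~\ref{sec:extensions} treats running time and nonlinear classes,
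and Section~\ref{sec:conclusions} lists the questions that remain.

\section{Expert and Environment Dynamics\label{sec:model}}

We use the model of~\cite{Amortila_2022}. The states of a Markov decision
process are divided into layers $1,\hdots,H$, and the action set is finite. An
episode begins at a random state $s_1$ in layer~1. Playing $a_h$ at $s_h$
produces a random reward $r_h\in[0,1]$ with mean $r(s_h,a_h)$ and a random state
$s_{h+1}$ in the next layer. Layer $H+1$ consists of one terminal state, at
which all features and values are zero. A policy $\pi$ may be randomized and may
depend on the history of the episode. Its value is
$J(\pi)=\Ebb_\pi\sum_{h=1}^H r_h$.

The expert is a Markov policy $\pi^\circ$ with value functions $V^\circ$ and
$Q^\circ$, which take values in $[0,H]$. If $s'$ is the random successor of
$(s,a)$ and $a'\sim\pi^\circ(\cdot\mid s')$, then
\begin{equation}
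  Q^\circ(s,a)=r(s,a)+\Ebb\,Q^\circ(s',a').
  \label{eq:bellman}
\end{equation}
Our only structural assumption is that
\begin{equation}
  Q^\circ(s,a)=\ip{\theta^\circ}{\phi(s,a)},\qquad
  \norm{\phi(s,a)}_2\le 1,\qquad \norm{\theta^\circ}_2\le B,
  \label{eq:linear}
\end{equation}
where the features $\phi(s,a)\in\Rbb^d$ and the bound $B\ge1$ are known and
$\theta^\circ$ is not. In particular, the expert need not be greedy with respect
to $Q^\circ$.

The learner runs episodes. After a transition out of $s$ it may \emph{reset} to
$s$, and at its current state it may \emph{query} the expert for a sample from
$\pi^\circ$. Given $\eps,\delta\in(0,1)$, it must return a policy $\hat\pi$ such
that
\begin{equation}
  J(\hat\pi)\ge J(\pi^\circ)-\eps\quad\text{with probability at least }1-\delta.
  \label{eq:goal}
\end{equation}
The returned policy uses neither queries nor resets. We allow a polynomial
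number of transitions and seek to minimize the number of queries.

We write $x^+=\max\set{x,0}$ and $\norm{x}_M^2=\ip{x}{Mx}$, and we break ties by
a fixed ordering. The notation $\Ot$ hides powers of $\ln(2dHB/(\eps\delta))$.
We use Bernstein's inequality in the following form. If $Y,Y_1,\hdots,Y_n$ are
i.i.d.\ in $[0,C]$ and $\Ebb Y\le v$, then with probability at least
$1-2e^{-L}$,
\begin{equation}
  \abs{\frac1n\sum_{i=1}^nY_i-\Ebb Y}\le\sqrt{\frac{2CvL}{n}}+\frac{CL}{n}.
  \label{eq:bernstein}
\end{equation}

\section{The Learning Algorithm\label{sec:algos}}

The algorithm has a scale parameter $\tau>0$, which will be of order
$\sqrt{\eps}$. We first give a procedure that repairs Bellman errors larger than
$\tau$. We then show that, once these are repaired, each state is of one of two
kinds. Either an optimistic policy matches the expert from that state onward, or
all relevant actions have values within $O(H\tau)$ of each other. Finally, we
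handle states of the second kind with multiplicative weights.

\subsection{A Refinement Procedure}

Let $m$ be the smallest positive integer such that
\begin{equation}
  2^m>\left(1+\frac{4mB^2}{\gamma_0^2}\right)^d,\qquad\text{where}\qquad
  \beta=2\sqrt{m},\qquad \gamma_0=\min\set{1,\frac{\tau}{8\beta}}.
  \label{eq:m}
\end{equation}
Then $m=O(d\ln(2dB(1+1/\tau)))$. A \emph{measurement} is a triple
$(\psi,y,\gamma)\in\Rbb^d\times\Rbb\times\Rbb$ with $\norm{\psi}_2\le2$ and
$\gamma\ge\gamma_0$. Given the measurements $(\psi_j,y_j,\gamma_j)$ collected so
far, define
\begin{equation*}
  F(\theta)=\frac{\norm{\theta}_2^2}{B^2}
  +\sum_j\frac{(\ip{\theta}{\psi_j}-y_j)^2}{\gamma_j^2},\qquad
  M=\frac{I}{B^2}+\sum_j\frac{\psi_j\psi_j^\top}{\gamma_j^2}.
\end{equation*}
Let $\hat\theta$ minimize $F$, and let
\begin{equation*}
  \Ecal=\{\theta:\norm{\theta-\hat\theta}_M\le\beta\},\qquad
  \sigma(x)=\beta\norm{x}_{M^{-1}},\qquad \sigma(s,a)=\sigma(\phi(s,a)).
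\end{equation*}
Every $\theta\in\Ecal$ satisfies $|\ip{\theta-\hat\theta}{x}|\le\sigma(x)$. A
measurement is \emph{valid} if $|\ip{\theta^\circ}{\psi}-y|\le\gamma$. It is
\emph{informative} if $\sigma(\psi)\ge\beta\gamma$ just before it is added.

\begin{lemma}
  \label{lem:ellipsoid}
  After fewer than $m$ measurements, all of them valid, $\Ecal$ contains every
  point within Euclidean distance $\gamma_0/3$ of $\theta^\circ$. The first $m$
  measurements cannot all be informative.
\end{lemma}
\begin{proof}
  Since $F(\theta)=F(\hat\theta)+\norm{\theta-\hat\theta}_M^2$, we have
  $\norm{\theta^\circ-\hat\theta}_M^2\le F(\theta^\circ)\le m$. The eigenvalues
  of $M$ are at most $5m/\gamma_0^2$, so a vector of Euclidean norm at most
  $\gamma_0/3$ has $M$-norm at most $\sqrt m$. This gives the first claim. An
  informative measurement multiplies $\det M$ by
  $1+\norm{\psi}_{M^{-1}}^2/\gamma^2\ge2$. After $m$ of them we would have
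  $2^m\le\det(B^2M)\le(1+4mB^2/\gamma_0^2)^d$, contradicting~(\ref{eq:m}).
\end{proof}

For a state $s$ in layer $h$, define the inflated values and their Bellman
error by
\begin{align}
  \bar Q(s,a)&=\ip{\hat\theta}{\phi(s,a)}+\left(2+\frac{h-1}{H}\right)\sigma(s,a),
  \qquad \bar V(s)=\max_a\bar Q(s,a),\label{eq:qbar}\\
  D(s,a)&=\bar Q(s,a)-r(s,a)-\Ebb\,\bar V(s').\nonumber
\end{align}
Let $G=H+4\beta B$. If $\theta^\circ\in\Ecal$, then
\begin{equation}
  0\le Q^\circ(s,a)\le\bar Q(s,a)\le Q^\circ(s,a)+4\sigma(s,a)\le G.
  \label{eq:optimism}
\end{equation}

Algorithm~\ref{algo:refine} turns a pair with $D(s,a)\ge\tau$ into a
measurement. It uses $\min\{\bar V,H\}$ as a control variate, whose mean can be
estimated without the expert. The confidence parameter $L\ge1$ is fixed later.

\begin{algorithm}
  \SetKwInOut{Input}{Input}
  \SetKwInOut{Output}{Output}
  \Input{the current state $s$ and an action $a$}
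  \Output{a measurement $(\psi,y,\gamma)$}

  $\Delta\leftarrow\tau+\sigma(s,a)/H$, \quad $\gamma\leftarrow\Delta/(8\beta)$,
  \quad $n\leftarrow\ceil{2^{13}\beta^2H^2L/\tau}$\;

  \For{$i=1,\hdots,n$}{
    play $a$, observe $s_i'$, query the expert's action $a_i'$ there, and reset
    to $s$\;
  }

  \If{$\sigma(s_i',a'')\ge\beta H$ for some $i$ and some action $a''$}{
    \Return $(\phi(s_i',a''),0,H)$\;
  }

  using fresh transitions and no queries, compute $\hat y$ within $\gamma/2$ of
  $r(s,a)+\Ebb\min\{\bar V(s'),H\}$, with failure probability at most $e^{-L}$\;

  $\psi\leftarrow\phi(s,a)-\frac1n\sum_i\phi(s_i',a_i')$, \quad
  $y\leftarrow\hat y-\frac1n\sum_i\min\{\bar V(s_i'),H\}$\;

  \Return $(\psi,y,\gamma)$\;

  \caption{Refining the Ellipsoid\label{algo:refine}}
\end{algorithm}

\begin{lemma}
  \label{lem:refine}
  If $\theta^\circ\in\Ecal$ and $D(s,a)\ge\tau$, then with probability at least
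  $1-5e^{-L}$ Algorithm~\ref{algo:refine} returns a valid and informative
  measurement.
\end{lemma}
\begin{proof}
  Let $h$ be the layer of $s$, write $\phi=\phi(s,a)$, and define
  \begin{equation*}
    f(x)=\ip{\hat\theta-\theta^\circ}{x}+(2+h/H)\,\sigma(x).
  \end{equation*}
  This function is subadditive and positively homogeneous, and
  $0\le f\le4\sigma$. By~(\ref{eq:qbar}),
  \begin{equation*}
    \bar Q(s,a)-Q^\circ(s,a)=f(\phi)-\sigma(s,a)/H,\qquad
    \bar Q(s',a')-Q^\circ(s',a')=f(\phi(s',a')).
  \end{equation*}
  For a random successor $s'$ and expert action $a'$, put
  \begin{equation*}
    Y=\bar V(s')-Q^\circ(s',a'),\qquad Z=\min\{\bar V(s'),H\}-Q^\circ(s',a'),
  \end{equation*}
  and let $Y_i,Z_i$ be the values at $(s_i',a_i')$. Then
  $Y\ge f(\phi(s',a'))\ge0$ and $0\le Z\le\min\set{Y,H}$.
  Equation~(\ref{eq:bellman}) gives
  \begin{equation}
    \Ebb Y=\bar Q(s,a)-D(s,a)-Q^\circ(s,a)\le f(\phi)-\Delta\le4H\Delta.
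    \label{eq:meanY}
  \end{equation}
  We apply~(\ref{eq:bernstein}) with $v=4H\Delta$ to $Z$ and to
  $\min\set{Y,5\beta H}$. Since $n\ge2^{13}\beta^2H^2L/\Delta$, with probability
  at least $1-4e^{-L}$ we have both
  \begin{equation}
    \abs{\frac1n\sum_iZ_i-\Ebb Z}\le\frac{\Delta}{16\beta}=\frac\gamma2,\qquad
    \frac1n\sum_i\min\set{Y_i,5\beta H}\le\Ebb Y+\frac\Delta2.
    \label{eq:conc}
  \end{equation}
  Assume that these hold and that $\hat y$ has the stated accuracy.

  If the algorithm returns $(\phi(s_i',a''),0,H)$, then the measurement is valid
  because $0\le Q^\circ\le H$, and it is informative by the choice of $a''$.
  Otherwise, (\ref{eq:bellman}) gives
  \begin{equation*}
    \ip{\theta^\circ}{\psi}-y
    =\Big(r(s,a)+\Ebb\min\{\bar V(s'),H\}-\hat y\Big)
    +\Big(\frac1n\sum_iZ_i-\Ebb Z\Big),
  \end{equation*}
  so the measurement is valid. In this case (\ref{eq:optimism}) also shows that
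  $Y_i\le H+4\beta H\le5\beta H$ for every $i$. By the properties of $f$,
  (\ref{eq:conc}) and~(\ref{eq:meanY}),
  \begin{equation*}
    f(\phi)\le f(\psi)+\frac1n\sum_if(\phi(s_i',a_i'))
    \le4\sigma(\psi)+\frac1n\sum_iY_i
    \le4\sigma(\psi)+f(\phi)-\frac\Delta2.
  \end{equation*}
  Hence $\sigma(\psi)\ge\Delta/8=\beta\gamma$, and the measurement is
  informative.
\end{proof}

\subsection{A Family of Policies}

Let $u(s,a)=\ip{\hat\theta}{\phi(s,a)}+\sigma(s,a)$ be the ordinary upper
confidence bound. Let $U(s)=\max_au(s,a)$, and let $a^U$ attain this maximum. We
call $s$ \emph{safe} if
\begin{equation*}
  \bar V(s)\ge U(s)+2H\tau,
\end{equation*}
and \emph{contested} otherwise. The \emph{candidates} at a contested state are
the actions in
\begin{equation*}
  \Ccal(s)=\set{a:u(s,a)\ge U(s)-4H\tau}.
\end{equation*}
Put $R=16H\tau$.

\begin{lemma}
  \label{lem:contested}
  Let $s$ be contested and let $\theta\in\Ecal$. If $a\in\Ccal(s)$, then
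  $\sigma(s,a)\le6H\tau$ and $U(s)-R\le\ip{\theta}{\phi(s,a)}\le U(s)$. If
  $a\notin\Ccal(s)$, then $\ip{\theta}{\phi(s,a)}\le\ip{\theta}{\phi(s,a^U)}$.
\end{lemma}
\begin{proof}
  Every action satisfies $u(s,a)+\sigma(s,a)\le\bar V(s)<U(s)+2H\tau$. Hence
  $\sigma(s,a^U)\le2H\tau$, and $\sigma(s,a)\le6H\tau$ for candidates. The other
  claims follow because $\ip{\theta}{\phi(s,a)}$ lies between
  $u(s,a)-2\sigma(s,a)$ and $u(s,a)$.
\end{proof}

At a contested state, let $\tilde a$ be the expert's action if that action is a
candidate, and let $\tilde a=a^U$ otherwise. Then $\tilde a\in\Ccal(s)$. If
$\theta^\circ\in\Ecal$, Lemma~\ref{lem:contested} gives
\begin{equation}
  V^\circ(s)\le\Ebb\,Q^\circ(s,\tilde a).
  \label{eq:replace}
\end{equation}

Let $\rho=\min\set{\gamma_0/3,\eps/(16H)}$. Let $\Theta$ be a subset of the
Euclidean ball of radius $B$ that is a $\rho$-net of this ball, with
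$\abs{\Theta}\le(3B/\rho)^d$. Fix a point $\tilde\theta\in\Theta$ within distance
$\rho$ of $\theta^\circ$. This point is used only in the analysis. Put
$\kappa=1/(2H)$.

Given the ellipsoid and weights $w:\Theta\to[0,\infty)$, we now define a
sampling policy $\mu$ and a policy $\pi_\theta$ for every $\theta\in\Theta$. Let
$\zeta$ be the first step of the episode at which the state is safe, with
$\zeta=H+1$ if there is no such step. From step $\zeta$ onward, all of these
policies act greedily with respect to $\bar Q$.

Before step $\zeta$, all of them maintain the same function of the history
$\omega_h:\Theta\to[0,\infty)$, starting from $\omega_1\equiv1$. At a step
$h<\zeta$ with state $s$, they compute a leader $a^0$, normalized gains
$g_\theta$, and a challenger $a^1$:
\begin{align}
  a^0&=\arg\max_{a\in\Ccal(s)}\sum_{\theta}w(\theta)\omega_h(\theta)
  \ip{\theta}{\phi(s,a)},\label{eq:leader}\\
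  g_\theta(a)&=\ip{\theta}{\phi(s,a)-\phi(s,a^0)}/R,\nonumber\\
  a^1&=\arg\max_{a\in\Ccal(s)}\sum_{\theta}w(\theta)\omega_h(\theta)
  g_\theta(a)^+.\label{eq:challenger}
\end{align}
They then toss a coin $\xi\in\set{0,1}$ and play $a^\xi$. The policies differ
only in the bias of this coin. Under $\mu$, we have $\xi=1$ with probability
$\kappa$. Under $\pi_\theta$, we have $\xi=1$ with probability $\kappa$ if
$g_\theta(a^1)>0$, and $\xi=0$ otherwise. For every $\theta$, the number
$\omega_{h+1}(\theta)$ is $\omega_h(\theta)$ times the ratio of the
probabilities of the observed coin under $\pi_\theta$ and under $\mu$. For
$h\ge\zeta$ we set $\omega_{h+1}=\omega_h$.

We regard the coins as part of the history. Then $\omega_h(\theta)$ is the
likelihood ratio between $\pi_\theta$ and $\mu$ of the history up to $s_h$, and
\begin{equation}
  0\le\omega_h(\theta)\le(1-\kappa)^{-H}\le2.
  \label{eq:ratio}
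\end{equation}
Consequently, episodes of $\mu$ suffice to evaluate all of the policies
$\pi_\theta$. For $h<\zeta$, define
\begin{equation*}
  z_h(\theta)=g_\theta(\tilde a)-\kappa\,g_\theta(a^1)^+.
\end{equation*}
This is the normalized one-step advantage of $\tilde a$ over $\pi_\theta$, as
judged by $\theta$. Expectations involving $z_h$ include a fresh draw of the
expert's action at $s_h$.

\begin{lemma}
  \label{lem:value}
  Suppose that $\theta^\circ\in\Ecal$. Let $p$ be the probability under $\mu$
  that $D(s_h,a_h)>2\tau$ for some $h$ with $\zeta\le h\le H$. Then
  \begin{equation*}
    J(\pi^\circ)-J(\pi_{\tilde\theta})\le
    R\,\Ebb_\mu\sum_{h<\zeta}\omega_h(\tilde\theta)z_h(\tilde\theta)
    +2H\rho+2HGp.
  \end{equation*}
\end{lemma}
\begin{proof}
  Take expectations under $\pi_{\tilde\theta}$. The event $\set{h<\zeta}$ is
  determined by $s_1,\hdots,s_h$, so telescoping the expert's Bellman equation
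  gives
  \begin{equation}
    J(\pi^\circ)-J(\pi_{\tilde\theta})
    =\Ebb\sum_{h<\zeta}\big(V^\circ(s_h)-Q^\circ(s_h,a_h)\big)
    +\Ebb\Big[V^\circ(s_\zeta)-\sum_{h=\zeta}^Hr_h\Big].
    \label{eq:pdl}
  \end{equation}
  Consider a step $h<\zeta$ and condition on the history up to $s_h$.
  By~(\ref{eq:replace}) and the choice of $\tilde\theta$,
  \begin{equation*}
    \Ebb\big[V^\circ(s_h)-Q^\circ(s_h,a_h)\big]
    \le R\,\Ebb\big[g_{\tilde\theta}(\tilde a)-g_{\tilde\theta}(a_h)\big]+2\rho
    =R\,\Ebb z_h(\tilde\theta)+2\rho.
  \end{equation*}
  Summing over $h$ and changing measure to $\mu$ gives the first two terms of
  the bound.

  If $\zeta=H+1$, the last bracket in~(\ref{eq:pdl}) is zero. Otherwise
  $s_\zeta$ is safe, so $V^\circ(s_\zeta)\le U(s_\zeta)\le\bar V(s_\zeta)-2H\tau$.
  For $h\ge\zeta$ we have $\bar Q(s_h,a_h)=\bar V(s_h)$, and another telescoping
  sum gives
  \begin{equation*}
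    \Ebb\Big[V^\circ(s_\zeta)-\sum_{h=\zeta}^Hr_h\Big]
    \le\Ebb\sum_{h=\zeta}^H\big(D(s_h,a_h)-2\tau\big).
  \end{equation*}
  The sum on the right is at most $HG$ by~(\ref{eq:optimism}). It is positive
  with probability at most $2p$ by~(\ref{eq:ratio}).
\end{proof}

\subsection{A Multiplicative Weights Algorithm}

It remains to choose weights that make the first term in Lemma~\ref{lem:value}
small. Algorithm~\ref{algo:main} does this with at most one query per round,
apart from calls to Algorithm~\ref{algo:refine}. Its parameters are
\begin{gather*}
  \eta=\frac{\kappa}{32}=\frac{1}{64H},\qquad
  T=\ceil{\frac{2^{11}H^3\tau}{\eps}\ln\frac{4\abs{\Theta}}{\delta}},\qquad
  L=\ln\frac{16(T+m)}{\delta},\\
  N=\ceil{\left(\frac{128H^2}{\eps^2}+\frac{16HG}{\eps}\right)(L+\ln\abs{\Theta})}.
\end{gather*}

To \emph{test} a pair $(s,a)$, the learner estimates $D(s,a)$ by repeatedly
playing $a$ and resetting. The test fails if the estimate exceeds $3\tau/2$.
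After a successful test, the episode continues with a fresh transition. Each
test uses enough samples that, if $\theta^\circ\in\Ecal$, its error exceeds
$\tau/2$ with probability at most $\delta/(4(T+m)NH)$. By~(\ref{eq:optimism})
and Hoeffding's inequality, $\Ot(1+G^2/\tau^2)$ samples suffice. Tests use no
queries.

\begin{algorithm}
  \SetKwInOut{Input}{Input}
  \SetKwInOut{Output}{Output}
  \Input{$\phi$, $B$, $\eps$, $\delta$, $\tau$}
  \Output{a policy $\hat\pi$}

  start with no measurements and with $w\equiv1$ on $\Theta$\;

  \For{$t=1,\hdots,T$}{

    \Repeat{a batch is completed with no failed test}{
      run a batch of $N$ episodes of $\mu$, testing $(s_h,a_h)$ whenever
      $h\ge\zeta$\;

      \If{a test fails}{
        stop the batch, call Algorithm~\ref{algo:refine} on that pair, and add
        the measurement\;

        set $w(\theta)\leftarrow0$ for all $\theta\notin\Ecal$\;

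        if there are now $m$ measurements, halt and return any policy\;
      }
    }

    for each $\theta\in\Theta$, store $\pi_{t,\theta}\leftarrow\pi_\theta$ and
    the batch average $\hat J_t(\theta)$ of $\omega_{H+1}(\theta)\sum_hr_h$\;

    set $\ell_t\equiv0$, draw $h$ uniformly from $\set{1,\hdots,H}$, and run
    $\mu$ up to $s_h$\;

    \If{$h<\zeta$}{
      query the expert at $s_h$ and set
      $\ell_t(\theta)\leftarrow\omega_h(\theta)z_h(\theta)$ for all $\theta$
      with $w(\theta)>0$\;
    }

    $w(\theta)\leftarrow w(\theta)/(1-\eta\ell_t(\theta))$ for all $\theta$\;
  }

  \Return the stored policy $\pi_{t,\theta}$ with the largest $\hat J_t(\theta)$\;

  \caption{Matching the Expert\label{algo:main}}
\end{algorithm}

The next lemma explains the challenger. Its gain cancels the second-order term
of the update, so the learning rate does not have to decrease with $T$.

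\begin{lemma}
  \label{lem:weights}
  In Algorithm~\ref{algo:main}, we always have $\eta\abs{\ell_t(\theta)}\le1/2$,
  and the total weight $\sum_\theta w(\theta)$ never increases.
\end{lemma}
\begin{proof}
  Only rounds with $h<\zeta$ need an argument. Every $\theta$ of positive weight
  lies in $\Ecal$, so $\abs{g_\theta(a)}\le1$ for all candidates by
  Lemma~\ref{lem:contested}. For such a $\theta$, write $g=g_\theta(\tilde a)$,
  $c=g_\theta(a^1)^+$, $z=g-\kappa c$ and $\omega=\omega_h(\theta)$. Then
  $\abs{z}\le2$ and $\omega\le2$, which proves the first claim.

  Since $1/(1-x)\le1+x+2x^2$ for $x\le1/2$, the update increases the total
  weight by at most
  \begin{equation*}
    \eta\sum_\theta w\,\omega\,(z+4\eta z^2).
  \end{equation*}
  We have $z^2\le2\abs{z}\le2(2g^+-g+\kappa c)$, and therefore
  \begin{equation*}
    z+4\eta z^2\le(1-8\eta)(g-\kappa c)+16\eta g^+.
  \end{equation*}
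  Because $\tilde a$ is a candidate, (\ref{eq:leader}) gives
  $\sum_\theta w\omega g\le0$ and (\ref{eq:challenger}) gives
  $\sum_\theta w\omega g^+\le\sum_\theta w\omega c$. The increase is thus at
  most $\eta(16\eta-(1-8\eta)\kappa)\sum_\theta w\omega c$. This is non-positive
  because $16\eta=\kappa/2$ and $8\eta\le1/2$.
\end{proof}

\begin{theorem}
  \label{thrm:upper}
  Assume~(\ref{eq:linear}) and take $\tau=\sqrt{d\eps/H}$. Then
  Algorithm~\ref{algo:main} achieves~(\ref{eq:goal}) with
  \begin{equation*}
    \Ot\left(\frac{d^{3/2}H^{5/2}}{\sqrt{\eps}}\right)
  \end{equation*}
  expert queries and $\mathrm{poly}(d,H,B,1/\eps,\ln(1/\delta))$ transitions.
  Neither bound depends on the number of states or actions.
\end{theorem}
\begin{proof}
  There are at most $m$ calls to Algorithm~\ref{algo:refine} and at most $T+m$
  batches. The number of queries is therefore at most
  \begin{equation*}
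    T+mn=\Ot\left(\frac{dH^3\tau}{\eps}+\frac{d^2H^2}{\tau}+d\right),
  \end{equation*}
  which is the stated bound. There are at most $(T+m)NH$ tests, and each
  estimate $\hat y$ takes $\Ot(H^2/\gamma_0^2)$ samples. Hence the number of
  transitions is polynomial.

  Let $\bar\ell_t$ be the conditional mean of $\ell_t(\tilde\theta)$ just before
  $h$ is drawn in round $t$, with $\ell_t=\bar\ell_t=0$ if the algorithm has
  halted. Consider the following four events.
  \begin{enumerate}
  \item[(a)] Every test made while $\theta^\circ\in\Ecal$ has error at most
    $\tau/2$.
  \item[(b)] Every call to Algorithm~\ref{algo:refine} that meets the hypotheses
    of Lemma~\ref{lem:refine} returns a valid and informative measurement.
  \item[(c)] In every completed batch,
    $|\hat J_t(\theta)-J(\pi_{t,\theta})|\le\eps/8$ for all $\theta$. Moreover,
    if $p>\eps/(16HG)$, then the batch contains a tested pair with $D>2\tau$.
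  \item[(d)] $\prod_{t=1}^T(1-\eta\ell_t(\tilde\theta))\,e^{\eta\bar\ell_t}
    \le4/\delta$.
  \end{enumerate}
  Event (a) fails with probability at most $\delta/4$, and (b) fails with
  probability at most $5me^{-L}$. For (c), condition on the start of a batch and
  regard its $N$ independent episodes as drawn in advance. The weighted returns
  are unbiased and lie in $[0,2H]$. Hoeffding's inequality, a union bound over
  $\Theta$, and $(1-p)^N\le e^{-pN}$ give a failure probability of at most
  $3e^{-L}$ per batch. The partial products in (d) form a non-negative
  supermartingale because $(1-x)e^x\le1$, so (d) fails with probability at most
  $\delta/4$. By the choice of $L$, all four events hold with probability at
  least $1-\delta$. Assume that they do.

  While $\theta^\circ\in\Ecal$, a failed test has $D\ge\tau$ by (a), so it yields
  a valid and informative measurement by (b). By induction and
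  Lemma~\ref{lem:ellipsoid}, there are always fewer than $m$ measurements, and
  $\Ecal$ always contains both $\theta^\circ$ and $\tilde\theta$. In particular,
  the algorithm does not halt early and never sets $w(\tilde\theta)$ to zero. By
  (a), a pair with $D>2\tau$ fails its test. So by (c), every completed batch
  has $p\le\eps/(16HG)$. Lemma~\ref{lem:value} now gives
  \begin{equation}
    J(\pi^\circ)-J(\pi_{t,\tilde\theta})\le RH\bar\ell_t+\eps/4
    \qquad\text{for all }t.
    \label{eq:round}
  \end{equation}

  The final weight of $\tilde\theta$ is
  $\prod_t(1-\eta\ell_t(\tilde\theta))^{-1}$, and it is at most $\abs{\Theta}$ by
  Lemma~\ref{lem:weights}. Combining this with (d), we obtain
  $\eta\sum_t\bar\ell_t\le\ln(4\abs{\Theta}/\delta)$. Averaging~(\ref{eq:round})
  over $t$ gives
  \begin{equation*}
    J(\pi^\circ)-\max_tJ(\pi_{t,\tilde\theta})
    \le\frac{2^{10}H^3\tau}{T}\ln\frac{4\abs{\Theta}}{\delta}+\frac\eps4
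    \le\frac{3\eps}{4}.
  \end{equation*}
  By (c), the returned policy is within $\eps/4$ of the best stored policy.
\end{proof}

\section{A Lower Bound\label{sec:lower}}

We now show that the exponent $1/2$ cannot be improved. The instance is a
collection of combination locks. The expert can open a lock, for a small prize,
only when the initial state happens to agree with its key. Off the key, linearity
forces $Q^\circ$ to depend on the key. We produce this dependence through rare
blunders of the expert, so that the rewards do not reveal it.

\begin{theorem}
  \label{thrm:lower}
  Let $P\ge1$, $\eps\in(0,1)$ and $k=\ceil{\log_2(P/\eps)}+6$. Suppose that
  $\eps\le1/(8k)$, $d\ge k+1$, $H\ge k+1$ and $B\ge\sqrt d$. Consider a learner
  that samples at most $P$ transitions, at state-action pairs of its choice, and
  makes at most
  \begin{equation*}
    \frac{\lfloor(d-1)/k\rfloor}{5000\sqrt{k\eps}}
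  \end{equation*}
  expert queries, at states of its choice. There is an instance
  satisfying~(\ref{eq:linear}), with four actions and a deterministic expert, on
  which $J(\hat\pi)<J(\pi^\circ)-\eps$ with probability at least $2/3$.
\end{theorem}
\begin{proof}
  Let $K=\lfloor(d-1)/k\rfloor$, and let $b$ be the largest integer with
  $8k4^b\eps\le1$. Then $0\le b<k$ and $2^b>(32k\eps)^{-1/2}$, so the learner
  makes at most $K2^b/800$ queries. Put $\Lambda=k2^b$ and $\nu=1/(2\Lambda)$.
  Each lock $i\in\set{1,\hdots,K}$ has a secret key $x^i\in\set{\pm1}^k$ and a
  secret shift $o_i\in\set{0,\hdots,\Lambda-1}$.

  \emph{The instance.} A live state is a triple $(i,x,j)$, where $x$ is a string
  of signs of length $b\le\abs{x}\le k$ and $j\in\set{0,\hdots,\Lambda-1}$. It
  belongs to layer $\abs{x}-b+1$. There is also a chain of dead states with zero
  rewards and features. The initial state is uniform among live states with
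  $\abs{x}=b$. The actions are $+1$, $-1$, \textsf{quit} and \textsf{waste}.
  \begin{itemize}
  \item At a live state, \textsf{quit} pays $1/2$ and \textsf{waste} pays $0$.
    Both lead to the dead chain.
  \item If $\abs{x}<k$, then $a\in\set{\pm1}$ leads to $(i,xa,j')$, where $xa$ is
    $x$ followed by $a$ and $j'$ is uniform. It pays the prize $\nu$ if $xa=x^i$,
    and $0$ otherwise.
  \item If $\abs{x}=k$, then the actions $\pm1$ have the same effect as
    \textsf{quit}.
  \end{itemize}
  Let $\err(x)$ be the number of positions $l\le\abs{x}$ with $x_l\ne x^i_l$. If
  $\err(x)=0$ and $\abs{x}<k$, the expert plays the next sign of the key. If
  $(j+o_i)\bmod\Lambda<\err(x)-1$, it plays \textsf{waste}. In all other cases,
  including dead states, it plays \textsf{quit}.

  \emph{Linearity.} If $\err(x)\ge1$, the average of $V^\circ(i,x,j)$ over $j$ is
  \begin{equation*}
    \frac12\left(1-\frac{\err(x)-1}{\Lambda}\right)=\frac12+\nu(1-\err(x)).
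  \end{equation*}
  From a proper prefix of the key, the expert collects the prize and then quits.
  Hence for $\abs{x}<k$ and $a\in\set{\pm1}$, in every case,
  \begin{equation*}
    Q^\circ((i,x,j),a)=\frac12+\nu(1-\err(xa))
    =\frac12+\nu\left(1-\frac{\abs{xa}}{2}\right)
    +\frac\nu2\sum_{l\le\abs{xa}}(xa)_l\,x^i_l.
  \end{equation*}
  All other action values are known constants equal to $0$ or $1/2$. So
  $Q^\circ$ is linear in $\theta^\circ=(1,x^1,\hdots,x^K)$, padded with zeros,
  and the features do not depend on the secrets. We have
  $\norm{\theta^\circ}_2\le\sqrt d$. Since $\nu\le1/(2k)$, the features have norm
  at most $1/2+\nu+\nu\sqrt k/2\le1$.

  \emph{Values.} The expert's value is $1/2+\nu2^{-b}$. Let $p_i(\pi)$ be the
  probability that $\pi$ spells out $x^i$, given that it starts in lock $i$. Then
  \begin{equation*}
    p_i(\pi)\le2^{-b},\qquad J(\pi)\le\frac12+\frac\nu K\sum_ip_i(\pi).
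  \end{equation*}
  Say that $\pi$ \emph{misses} lock $i$ if $p_i(\pi)\le2^{-b-1}$. If $\pi$ misses
  more than half of the locks, then
  $J(\pi^\circ)-J(\pi)>\nu2^{-b}/4=1/(8k4^b)\ge\eps$.

  \emph{Coupling.} Draw all secrets independently and uniformly, and fix $i$.
  Define a reference run of the learner with the same randomness and the same
  other locks, except that in lock $i$ the prize is never paid and every query is
  answered by \textsf{quit}. We stop this run, with a fixed output, if it would
  exceed either budget. The reference run is independent of $(x^i,o_i)$. Let
  $E_i$ be the event that at least one of the following occurs in it.
  \begin{itemize}
  \item One of its first $\lfloor2^b/40\rfloor$ queries in lock $i$ is at a state
    where the true expert does not quit. For a fixed state this has probability
    at most $2^{-b}+k/\Lambda=2^{1-b}$, so the total is at most $1/20$.
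  \item One of its transitions would have paid the prize of lock $i$. This has
    probability at most $P2^{-k}\le1/64$.
  \item Its output does not miss lock $i$. The law of the string spelled by a
    fixed policy does not depend on the secrets, so the mean of $p_i$ is at most
    $2^{-k}$. By Markov's inequality, this case has probability at most
    $2^{b+1-k}\le1/32$.
  \end{itemize}
  Suppose that $E_i$ does not occur and that the real run makes at most $2^b/40$
  queries in lock $i$. By induction over their steps the two runs coincide, and
  so $\hat\pi$ misses lock $i$. In the real run, at most $K/20$ locks receive
  more than $2^b/40$ queries. The expected fraction of locks that are not missed
  is therefore at most
  \begin{equation*}
    \frac1{20}+\frac1{64}+\frac1{32}+\frac1{20}<\frac16.
  \end{equation*}
  By Markov's inequality, more than half of the locks are missed with probability
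  at least $2/3$. The same then holds for some fixed choice of the secrets.
\end{proof}

For a polynomial budget $P$, the number $k$ is logarithmic and the bound is
$\widetilde\Omega(d/\sqrt\eps)$. In particular, take
$d=H=\lceil\ln^2(1/\eps)\rceil$ and $B=\sqrt d$, and let $\eps\to0$. Then
Theorems~\ref{thrm:upper} and~\ref{thrm:lower} agree up to powers of
$\ln(1/\eps)$. Thus no learner with polynomial exploration can guarantee
$\mathrm{poly}(d,H,B)\,\eps^{-\alpha}$ queries for any $\alpha<1/2$.

\section{Extensions\label{sec:extensions}}

Algorithm~\ref{algo:main} keeps a weight for every point of a net, so its
running time is exponential in $d$. If we drop the challenger and use online
gradient steps~\cite{Zinkevich_2003}, we obtain an efficient algorithm with a
somewhat slower rate.

\begin{theorem}
  \label{thrm:efficient}
  Under~(\ref{eq:linear}), the guarantee~(\ref{eq:goal}) can be achieved with
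  $\Ot(d^{5/3}H^{8/3}\eps^{-2/3})$ queries. The numbers of transitions and
  arithmetic operations are polynomial in $d$, $H$, $B$, $1/\eps$,
  $\ln(1/\delta)$ and the number of actions.
\end{theorem}
\begin{proof}
  In Algorithm~\ref{algo:main}, replace the weights by a single vector
  $\theta_t\in\Ecal$, which is set to $\hat\theta$ initially and after every
  measurement. Before step $\zeta$, the policy $\mu$ now always plays the
  candidate $a^0$ that maximizes $\ip{\theta_t}{\phi(s,a)}$. Each round stores
  only this policy, denoted $\mu_t$, and its average return. Take
  \begin{equation*}
    T=\ceil{4H^2R^2\big(\sqrt m+\sqrt{2\ln(4/\delta)}\big)^2/\eps^2},\qquad
    \alpha=\frac{\beta^2}{R}\sqrt{\frac mT},
  \end{equation*}
  and define $L$ and $N$ as before with $\abs{\Theta}$ replaced by $1$. At the
  random step $h$, let $v_t=\phi(s_h,\tilde a)-\phi(s_h,a^0)$ if $h<\zeta$, and
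  let $v_t=0$ otherwise. The next iterate is the projection of
  $\theta_t+\alpha M^{-1}v_t$ onto $\Ecal$ in the $M$-norm. This projection is a
  rescaling about $\hat\theta$, so all steps take polynomial time.

  Events (a)--(c) hold with probability at least $1-3\delta/4$. On these events,
  as before, $\theta^\circ\in\Ecal$ throughout and there are fewer than $m$
  measurements. The proof of Lemma~\ref{lem:value}, applied to $\mu_t$ with
  $\theta^\circ$ in place of $\tilde\theta$, gives
  \begin{equation*}
    J(\pi^\circ)-J(\mu_t)\le H\,\Ebb_t\ip{\theta^\circ}{v_t}+\eps/8,
  \end{equation*}
  where $\Ebb_t$ conditions on everything before the draw of $h$. We have
  $\ip{\theta_t}{v_t}\le0$ by the choice of $a^0$, and
  $\norm{v_t}_{M^{-1}}\le R/\beta$ by Lemma~\ref{lem:contested}. Each gradient
  step therefore increases $\norm{\theta_t-\theta^\circ}_M^2$ by at most
  $-2\alpha\ip{\theta^\circ}{v_t}+\alpha^2R^2/\beta^2$. There are at most $m$
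  stretches with a fixed ellipsoid, and each starts with this squared distance
  at most $\beta^2$. Summing gives
  \begin{equation*}
    \sum_{t=1}^T\ip{\theta^\circ}{v_t}
    \le\frac{m\beta^2}{2\alpha}+\frac{\alpha TR^2}{2\beta^2}=R\sqrt{mT}.
  \end{equation*}
  The variables $\ip{\theta^\circ}{v_t}$, set to zero in rounds with
  $\theta^\circ\notin\Ecal$, lie in $[-R,R]$. By the Azuma--Hoeffding inequality,
  with probability at least $1-\delta/4$, replacing them by their conditional
  means adds at most $R\sqrt{2T\ln(4/\delta)}$ to the sum. By the choice of $T$,
  some $\mu_t$ then has value at least $J(\pi^\circ)-5\eps/8$. Selecting by
  average return loses at most a further $\eps/4$. The number of queries is
  $T+mn=\Ot(dH^4\tau^2/\eps^2+d^2H^2/\tau+d)$, and we take
  $\tau=(d\eps^2/H^2)^{1/3}$.
\end{proof}

The multiplicative weights part of Algorithm~\ref{algo:main} does not use
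linearity. Suppose only that $Q^\circ$ belongs to a known finite class $\Fcal$ of
functions with values in $[0,H]$. Use $\Fcal$ in place of $\Theta$, declare every
state contested and every action a candidate, and take $R=H$. There are then no
tests and no resets. Lemma~\ref{lem:weights} is unchanged, and
Lemma~\ref{lem:value} holds with $\rho=p=0$. The proof of
Theorem~\ref{thrm:upper} shows that
$T=\lceil128H^3\ln(4\abs{\Fcal}/\delta)/\eps\rceil$ queries suffice. Linearity
and resets are used only to reduce the range $R$ from $H$ to order
$\sqrt{\eps}$.

\section{Conclusions and Future Work\label{sec:conclusions}}

We have determined how the number of expert queries must grow with the accuracy
when an arbitrary expert has a linear action-value function and the transitions
are stochastic. The rate is $\eps^{-1/2}$. It separates this setting from those
of linear state values and of deterministic transitions, where a logarithmic
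number of queries suffices for a deterministic expert.

Our bounds are tight in $\eps$ but not in $d$ and $H$, where they differ by a
factor of $\sqrt d\,H^{5/2}$ up to logarithms. We also do not know whether the
rate $\eps^{-1/2}$ can be attained in polynomial time, or whether it can be
attained without resets.

\begin{thebibliography}{99}

\bibitem{Weisz_2021} G.~Weisz, P.~Amortila, Cs.~Szepesv\'ari, Exponential lower
bounds for planning in MDPs with linearly-realizable optimal action-value
functions, in: ALT, 2021.

\bibitem{Wang_2021} Y.~Wang, R.~Wang, S.~M. Kakade, An exponential lower bound
for linearly-realizable MDPs with constant suboptimality gap, in: NeurIPS, 2021.

\bibitem{Weisz_2022} G.~Weisz, Cs.~Szepesv\'ari, A.~Gy\"orgy, TensorPlan and the
few actions lower bound for planning in MDPs under linear realizability of
optimal value functions, in: ALT, 2022.

\bibitem{Amortila_2022} P.~Amortila, N.~Jiang, D.~Madeka, D.~P. Foster, A few
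expert queries suffices for sample-efficient RL with resets and linear value
approximation, in: NeurIPS, 2022. arXiv:2207.08342.

\bibitem{Abbasi_2011} Y.~Abbasi-Yadkori, D.~P\'al, Cs.~Szepesv\'ari, Improved
algorithms for linear stochastic bandits, in: NeurIPS, 2011.

\bibitem{Zhou_2021} D.~Zhou, Q.~Gu, Cs.~Szepesv\'ari, Nearly minimax optimal
reinforcement learning for linear mixture Markov decision processes, in: COLT,
2021.

\bibitem{Barmann_2017} A.~B\"armann, S.~Pokutta, O.~Schneider, Emulating the
expert: Inverse optimization through online learning, in: ICML, 2017.

\bibitem{Master_2018} N.~Master, Learning to emulate an expert projective cone
scheduler, arXiv:1801.09821, 2018.

\bibitem{Joshi_2026} N.~Joshi et al., Learning to answer from correct
demonstrations, in: ICLR, 2026.

\bibitem{Dewasurendra_2026} P.~Dewasurendra, Multiscale reward hedging from
correct demonstrations, arXiv:2608.06825, 2026.

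\bibitem{CesaBianchi_2007} N.~Cesa-Bianchi, Y.~Mansour, G.~Stoltz, Improved
second-order bounds for prediction with expert advice, Machine Learning 66 (2007)
321--352.

\bibitem{Freund_1997} Y.~Freund, R.~E. Schapire, Y.~Singer, M.~K. Warmuth, Using
and combining predictors that specialize, in: STOC, 1997.

\bibitem{Kakade_2002} S.~Kakade, J.~Langford, Approximately optimal approximate
reinforcement learning, in: ICML, 2002.

\bibitem{Ross_2011} S.~Ross, G.~Gordon, J.~A. Bagnell, A reduction of imitation
learning and structured prediction to no-regret online learning, in: AISTATS,
2011.

\bibitem{Moulin_2025} A.~Moulin, G.~Neu, L.~Viano, Inverse Q-learning done right:
Offline imitation learning in $Q^\pi$-realizable MDPs, arXiv:2505.19946, 2025.

\bibitem{Viano_2026} L.~Viano, A.~Moulin, A.~Huang, V.~Cevher, P.~Amortila,
D.~J. Foster, When does on-policy interaction help? Representational tradeoffs in
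value-based imitation learning, arXiv:2607.29617, 2026.

\bibitem{Foster_2024} D.~J. Foster, A.~Block, D.~Misra, Is behavior cloning all
you need? Understanding horizon in imitation learning, in: NeurIPS, 2024.

\bibitem{Sekhari_2023} A.~Sekhari, K.~Sridharan, W.~Sun, R.~Wu, Selective
sampling and imitation learning via online regression, in: NeurIPS, 2023.

\bibitem{Zinkevich_2003} M.~Zinkevich, Online convex programming and generalized
infinitesimal gradient ascent, in: ICML, 2003.

\end{thebibliography}

\end{document}
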